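\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
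\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Learning the Mutual Linear Structure of Inverse Covariances: A Square Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to learn an unknown $r$ dimensional linear subspace containing the well conditioned $p\times p$ inverse covariance matrices of many Gaussian groups, given $n$ measurements per group. We prove that a polynomial number of groups suffices if and only if $n$ is at least of order $\sqrt r$. This threshold does not depend on $p$ or on the required accuracy, and it lies far below the number of free parameters of a single group. For $n$ larger by a factor $\log r$ we give a polynomial time algorithm. It is consistent for fixed $n$, needs no initialization and tolerates approximate structure. For $n\le p$ it uses the minimax number of groups up to logarithmic factors.
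\end{abstract}

\section{Introduction}
Linear structure makes it possible to estimate a large inverse covariance (concentration) matrix from few measurements. When the structure is unknown, one can try to learn it from many related populations, as is done for common sparsity patterns in \cite{guo,danaher}. Soloveychik and Wiesel \cite{jice} posed the general form of this problem. There are $K$ groups of $n$ Gaussian vectors in $\R^p$, and their concentration matrices lie in, or close to, an arbitrary unknown subspace of dimension $r$. The task is to find this subspace.

The estimator of \cite{jice} is a nuclear norm penalized likelihood. Its guarantee assumes $n\ge p$, a requirement which the authors expected to be too strong. The resulting squared error per group is at best of order $r/n+rp^2/(nK)$. A bound of the same form is known for rank constrained estimators with general strongly convex losses \cite{even}. The term $r/n$ is the price of the $r$ coefficients private to each group, and it also appears in the Cramer-Rao bound of \cite{jice}. It does not decrease with $K$. These results therefore leave open whether the \emph{subspace} can be recovered from many small groups, which is an incidental parameter problem in the sense of Neyman and Scott \cite{neyman}.

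The answer is known when each group supplies a statistic whose mean lies in the subspace. This is the case in several models of multitask regression \cite{tripuraneni,duchi,niu}, where sharp rates are now available \cite{niu,cai}. It is also the case when the covariances themselves share the structure \cite{jce}. There two samples per group suffice, since their outer products are independent unbiased estimates of the covariance. Concentration matrices offer no such statistic: the usual unbiased estimate needs $n\ge p+2$.

We determine the group size that is needed. Let $\eps$ be the target mean squared distance between a concentration matrix and the learned subspace.
\begin{itemize}
\item If $n\ge C\sqrt r$, a number of groups polynomial in $p$ and $1/\eps$ suffices (Theorem \ref{th:sqrt}).
\item If $n=o(\sqrt r)$, no polynomial number suffices. This holds for all estimators, even if they may return a subspace that is larger by any fixed factor (Theorem \ref{th:barrier}).
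\item If $C\sqrt r\log(2r)\le n\le p$, the minimax number of groups is $\frac{rp^2}{n\eps}\left(1+\frac{r}{n\eps}\right)$ up to logarithmic factors, and it is attained in polynomial time (Theorems \ref{th:rate} and \ref{th:ssp}).
\end{itemize}
In particular, a structure of bounded dimension can be learned to any accuracy from groups of bounded size, however large $p$ is.

Several earlier ideas enter the proofs. Our groupwise statistic corrects the score matching estimator \cite{hyvarinen,forbes} by Gaussian integration by parts, in the spirit of the Stein-Haff identity \cite{haff}. We multiply two independent replicas of it as in \cite{duchi,niu}, and average the products by the truncation method of Minsker \cite{minsker}. The alternation of growing and pruning comes from greedy sparse and low rank recovery \cite{cosamp,geco}. For a \emph{known} subspace, a square root already governs the existence of the maximum likelihood and score matching estimates \cite{forbes,bernstein}, through the dimension count behind the Barvinok-Pataki bound \cite{barvinok,pataki}. Lemma \ref{le:cond} is a quantitative form of that count. Finally, our main lower bound tilts a prior so that a normalizing factor cancels, a device used for quantum states by Fanizza, O'Donnell and Wadhwa \cite{fanizza}.

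Section \ref{se:problem} states the problem and gives examples. Section \ref{se:lower} contains the lower bounds. Section \ref{se:ssp} presents the Stein Subspace Pursuit (SSP) algorithm, its performance bound and the exact order of the threshold. The longer proofs are collected in the Appendix.

We write $\cS(p)$ for the space of symmetric $p\times p$ matrices, $l=p(p+1)/2$ for its dimension, and $\cS(\cV)$ for the symmetric matrices with range in a subspace $\cV\subset\R^p$. Matrices carry the inner product $\ip AB=\Tr(A^TB)$, and $\sym(A)=(A+A^T)/2$. The Frobenius and spectral norms of matrices and linear maps are $\norm\cdot_F$ and $\norm\cdot_2$, the Euclidean norm is $|\cdot|$, and $\dist$ is the Frobenius distance. The orthogonal projector onto $\cL$ is $\Pi_\cL$, and $\Pi_\cL^\perp=I-\Pi_\cL$. The rank one operator $Z\mapsto\ip BZA$ is denoted by $A\circ B$, and $\otimes$ is the Kronecker product. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on the parameter $\kappa$ introduced below and may change from line to line.

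\section{Problem Formulation and Examples}
\label{se:problem}
Let $\mu$ be an arbitrary unknown probability distribution on the set
\begin{equation}
\{T\in\cS(p):\; I\preceq T\preceq\kappa I\}.
\end{equation}
The concentration matrices $T_1,\dots,T_K$ are drawn independently from $\mu$ and are not observed. Given these matrices, we observe independent vectors
\begin{equation}
x_k^i\sim\mathcal N(0,Q_k),\quad Q_k=T_k^{-1},\quad i=1,\dots,n,\quad k=1,\dots,K.
\end{equation}
This is the model of \cite{jice} with the groups sampled from a population. The numbers $\kappa$ and $1\le r\le l$ are given. We measure the quality of a subspace $\cL\subset\cS(p)$ by
\begin{equation}
D(\cL)=\E_{T\sim\mu}\dist(T,\cL)^2,\qquad D_r=\min_{\dim\cL\le r}D(\cL).
\end{equation}
Thus $D(\cL)$ is the squared bias introduced by projecting the concentration matrix of a new group onto $\cL$. Exact structure means $D_r=0$. We assume no spectral gap. If, however, the operator $\E\,T\circ T$ has rank $r$ and smallest positive eigenvalue $\lambda$, then the squared sines of the principal angles between its range and an $r$ dimensional $\cL$ sum to at most $D(\cL)/\lambda$.

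The following examples show what the threshold $\sqrt r$ means. The estimator is never told which of them it faces, and each may be observed in an unknown orthonormal basis of $\R^p$.
\begin{itemize}
\item {\bf Few basis matrices}: If all $T_k$ are combinations of a bounded number of unknown dense matrices, groups of bounded size suffice.
\item {\bf Diagonal and circulant}: Here $r\le p$, so groups of size $O(\sqrt p)$ suffice.
\item {\bf Banded and sparse}: A common graph with $s$ edges gives $r\le p+s$. Groups of size $O(\sqrt{p+s})$ suffice, whatever the degrees of the vertices.
\end{itemize}

The number of groups will be compared with
\begin{equation}
K_0(\eps)=\frac{rp}{\eps}\Big(1+\frac pn\Big)\Big(1+\frac r{n\eps}\Big),\qquad 0<\eps\le1.
\end{equation}

\section{Lower Performance Bounds}
\label{se:lower}
The bounds of this section apply to all estimators, including biased and randomized ones. The first describes what happens below $\sqrt r$.

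\begin{theorem}
\label{th:barrier}
Let $\kappa\ge2$, let $\beta\ge1$ and $q\ge2$ be integers, and let $p^2\ge12\beta r$. Suppose that
\begin{equation}
1\le K\le\frac1n\left(\frac{\sqrt{r/\beta}}{2880\,(n+q\log r)}\right)^q.
\label{eq:barrier}
\end{equation}
Then for every estimator $\hL$ of dimension at most $\beta r$ there is a distribution $\mu$ with $D_r=0$ such that, with probability greater than $1/3$,
\begin{equation}
D(\hL)\ge\frac{18^{-2q}}{1056\,\beta^2}.
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

For accuracy $\eps$ one may take $q$ of order $\log(1/\eps)$. As long as $q\log r\le n$, the required number of groups is then at least $n^{-1}(c\sqrt r/n)^{c\log(1/\eps)}$, with an exponent that grows with the accuracy. The obstruction is the difficulty of deciding whether two blocks of variables are conditionally independent given a third block of size about $\sqrt r$.

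Above the threshold the bound is polynomial. It has the two regimes familiar from multitask regression \cite{niu,cai}, and it is likewise proved by Fano's method with random group coefficients.

\begin{theorem}
\label{th:rate}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $2\le r\le cp^2$, $\sqrt r\le n\le p$ and $0<\eps\le c$. If an estimator of dimension at most $r$ achieves $D(\hL)\le\eps$ with probability at least $2/3$ for every $\mu$ with $D_r=0$, then $K\ge cK_0(\eps)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{SSP Algorithm}
\label{se:ssp}
Since no useful unbiased estimate of $T$ is available in advance, we build one relative to a candidate subspace. Apart from a harmless rescaling, its bias is proportional to the distance from $T$ to the candidate. A better candidate then gives a smaller bias, and a smaller bias gives a better candidate.

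\subsection{Bias Removal}
Consider one group, with $Q=T^{-1}$, and let $X\in\R^{p\times\nu}$ hold $\nu$ of its samples. Let $P$ be an orthogonal projector in $\R^p$, and let $A_1,\dots,A_d$ be orthonormal $p\times p$ matrices such that
\begin{equation}
PA_j=A_j,\qquad\sum_{j=1}^dA_jA_j^T\preceq\tau I.
\label{eq:lev}
\end{equation}
Write $A(v)=\sum_jv_jA_j$. For a level $\sigma_0\in(0,1]$, define a Gram matrix and a cutoff by
\begin{equation}
G_{ij}=\frac1\nu\ip{A_iX}{A_jX},\qquad\sigma=\sqrt{\lambda_{\min}(G)},\qquad\chi=\min\{1,\max\{0,\sigma/\sigma_0-1\}\}.
\end{equation}
Our estimate of $PT$ is
\begin{equation}
\hA=\sum_{j=1}^d(\dv F_j)A_j,\qquad F_j(X)=\frac\chi\nu\sum_{i=1}^d(G^{-1})_{ij}A_iX,
\label{eq:stein}
\end{equation}
where the divergence is taken in $X$, and $F_j=0$ when $\chi=0$. If $d=0$, we set $\chi=1$ and $\hA=0$. With $\partial_Y$ denoting the derivative in the direction $Y$,
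\begin{equation}
\dv F_j=\sum_{i=1}^d\Big[\chi(G^{-1})_{ij}\Tr A_i+\frac1\nu\,\partial_{A_iX}(\chi G^{-1})_{ij}\Big].
\end{equation}
The first term is the score matching estimate multiplied by $\chi$, and the second corrects its bias. Both are explicit. Indeed, $G$ is quadratic in $X$, and $\partial_Y\sigma=v^T(\partial_YG)v/(2\sigma)$ almost everywhere on $\{\sigma>0\}$, where $v$ is a unit eigenvector for $\lambda_{\min}(G)$.

\begin{lemma}
\label{le:stein}
Let $\Delta$ be the residual of the orthogonal projection of $PT$ onto the span of the $A_j$ in the inner product $\ip AB_Q=\Tr(AQB^T)$. Then
\begin{equation}
\hA=\chi(PT-\Delta)+E-A(z),
\label{eq:dec}
\end{equation}
where the random matrix $E$ and the random vector $z$ satisfy
\begin{equation}
\E\norm E_F^2\le\frac{2\tau}{\sigma_0^4\nu}\norm\Delta_F^2,\qquad\E z=0,\qquad\E zz^T\preceq\frac{C(1+\tau/\nu)}{\sigma_0^4\nu}I.
\end{equation}
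\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

If $P=I$ and $T$ lies in the span of the $A_j$, then $\E\hA=(\E\chi)T$ exactly. The cutoff thus changes only a scalar factor, which does not affect the subspace. This is why $n$ need not grow with $K$ or $1/\eps$.

\subsection{Heavy Directions}
For a subspace $\cM\subset\cS(p)$ with an orthonormal basis $\{B_j\}$, put $\Lambda(\cM)=\sum_jB_j^2$. This matrix does not depend on the basis, increases with $\cM$, and has trace $\dim\cM$. Its norm can be of order $\dim\cM$, as for a star graph. With $P=I$ the error $E$ would then be small only for $\nu$ of order $\dim\cM$. Such heavy directions are few, however, and we can afford to model them without any structure.

Fix an integer $h$. We maintain a pair $(\cV,\cM)$ with $\cS(\cV)\subset\cM$, and let $P=\Pi_\cV^\perp$. To \emph{balance} the pair, repeat the following step while $\norm{P\Lambda(\cM)P}_2>2h$: add a leading eigenvector of $P\Lambda(\cM)P$ to $\cV$, and replace $\cM$ by $\cM+\cS(\cV)$.

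\begin{lemma}
\label{le:balance}
Start from $\cV=\{0\}$ and $\cM=\{0\}$. Add to $\cM$ subspaces of total dimension at most $h^2$, balancing after each addition. Then $\dim\cV<h$ and $\dim\cM\le2h^2$ throughout. After each balancing, the space $P\cM$ has dimension $d\le h^2$, and its orthonormal bases satisfy (\ref{eq:lev}) with $\tau=4h$.
\end{lemma}
\begin{proof}
Suppose that $h$ orthonormal vectors $u_i$ have been added to $\cV$. By the monotonicity of $\Lambda$, at that moment
\[
2h^2<\sum_iu_i^T\Lambda(\cM)u_i\le\dim\cM\le h^2+h(h+1)/2\le2h^2,
\]
a contradiction. The bounds on the dimensions follow, since $P\cS(\cV)=\{0\}$. Next, choose an orthonormal basis $\{B_j\}$ of the orthogonal complement of $\cS(\cV)$ in $\cM$ for which the $PB_j$ are orthogonal. The symmetry of $B_j$ gives $\norm{PB_j}_F^2\ge1/2$. Hence $A_j=PB_j/\norm{PB_j}_F$ satisfy $\sum_jA_jA_j^T\preceq2P\Lambda(\cM)P\preceq4hI$. This sum is the same for all orthonormal bases.
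\end{proof}

\subsection{The Basic Algorithm}
Given a balanced pair, let $\{A_j\}$ be an orthonormal basis of $P\cM$, and put $m=\dim\cV$, $\nu=\lfloor n/4\rfloor$ and $\sigma_0=(8\kappa)^{-1/2}$. The block indices $1$ and $2$ will refer to $\cV$ and $\cV^\perp$. Take two disjoint sets $X$ and $Y$ of $\nu$ samples from one group. Compute $\chi$ and $\hA$ from $X$, and from $Y$ compute
\begin{equation}
S=\frac1\nu YY^T,\qquad\widehat H=(\nu-m-1)(Y_1Y_1^T)^{-1},\qquad\widehat R=Y_2Y_1^T(Y_1Y_1^T)^{-1}.
\end{equation}
We use two statistics,
\begin{equation}
\xi=\sym(\chi P-\hA S),\qquad
\zeta=\begin{pmatrix}\chi\widehat H-\sym(\hA_{21}^T\widehat R)&\hA_{21}^T\\ \hA_{21}&\hA_{22}\end{pmatrix}.
\label{eq:stats}
\end{equation}
The first points toward directions missing from $\cM$. The second estimates $\chi T$. It belongs to $\cM$, because $\hA\in P\cM$ and $\cS(\cV)\subset\cM$.

Let $y$ be either statistic. Another $2\nu$ samples of the same group give a replica $y'$. From $N$ groups we form the operator
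\begin{equation}
\hM[y]=\frac1{\theta N}\sum_{k=1}^N\psi\Big(\frac\theta2\,(y_k\circ y_k'+y_k'\circ y_k)\Big)
\label{eq:mhat}
\end{equation}
on $\cS(p)$, where $\psi(t)=\max\{-1,\min\{1,t\}\}$ acts on the eigenvalues. Algorithm \ref{al:ssp} grows the candidate using $\xi$ and prunes it back to dimension $r$ using $\zeta$. Its parameters $J$, $c_1$ and $C_1$ depend only on $\kappa$.

\begin{algorithm}[t]
\caption{Stein Subspace Pursuit}
\label{al:ssp}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE the groups, $r$, $\kappa$, $\eps$, $\delta$
\ENSURE $\hL$
\STATE $\hL\leftarrow\{0\}$,\quad $h\leftarrow\lceil\sqrt{(J+1)r}\,\rceil$,\quad $i_0\leftarrow\lceil\log_2(p/\eps)\rceil$
\FOR{$i=i_0,i_0-1,\dots,0$}
\STATE $\eta\leftarrow\min\{1,2^i\eps\}$,\quad $\theta\leftarrow c_1r/(\eta K_0(\eta))$,\quad $N\leftarrow\lceil C_1K_0(\eta)\log(2^{i+2}(J+1)l/\delta)\rceil$
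\STATE $\cV\leftarrow\{0\}$,\quad $\cM\leftarrow\hL$,\quad balance $(\cV,\cM)$
\FOR{$j=1,\dots,J$}
\STATE $\cU\leftarrow$ the span of $r$ top eigenvectors of $\hM[\xi]$, computed from $N$ unused groups
\STATE $\cM\leftarrow\cM+\cU$,\quad balance $(\cV,\cM)$
\ENDFOR
\STATE $\hL\leftarrow$ the span of $r$ top eigenvectors of $\hM[\zeta]$, computed from $N$ unused groups
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Upper Performance Bound}
The algorithm performs a number of arithmetic operations and eigendecompositions polynomial in $p$, $n$ and $K$, on matrices of polynomial size.

\begin{theorem}
\label{th:ssp}
For every $\kappa$ there are $J$, $c_1$, $C_1$ and $C$ such that the following holds. Let $\eps,\delta\in(0,1]$ and $n\ge C\sqrt r\log(2r)$. Algorithm \ref{al:ssp} uses at most $CK_0(\eps)\log(2p)\log(2p/\delta)$ groups. For every $\mu$, with probability at least $1-\delta$, it returns an $r$ dimensional subspace with
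\begin{equation}
D(\hL)\le C(D_r+\eps).
\end{equation}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

In the range covered by Theorem \ref{th:rate}, this number of groups is optimal up to the two logarithms.

\subsection{The Exact Order of the Threshold}
The factor $\log(2r)$ serves only to keep $\lambda_{\min}(G)$ above a constant. Without it, $G$ is still polynomially well conditioned, for every subspace.

\begin{lemma}
\label{le:cond}
Let $\cL\subset\cS(p)$ have dimension $r$, and let $X$ have $\nu\ge C\sqrt r$ independent $\mathcal N(0,Q)$ columns, where $\kappa^{-1}I\preceq Q\preceq I$. With probability at least $1/2$,
\begin{equation}
\norm{AX}_F\ge(2r)^{-C}\norm A_F\quad\text{for all }A\in\cL.
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

This is enough if the greedy search is replaced by an exhaustive one.

\begin{theorem}
\label{th:sqrt}
Let $\eps\in(0,1]$, $n\ge C\sqrt r$ and $K\ge(2p/\eps)^C$. There is an $r$ dimensional estimator such that, for every $\mu$, $D(\hL)\le(2r)^CD_r+\eps$ with probability at least $2/3$.
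\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Call a group size $n(r)$ \emph{sufficient with exponent $\alpha$} if, for all $p$, $r\le l$ and $\eps\in(0,1]$, some $r$ dimensional estimator based on $\lceil(2p/\eps)^\alpha\rceil$ groups achieves $D(\hL)\le\eps$ with probability at least $2/3$ whenever $D_r=0$.

\begin{corollary}
Let $\kappa\ge2$. The size $n(r)=\lceil C\sqrt r\rceil$ is sufficient with exponent $C$. Every size sufficient with exponent $\alpha$ satisfies $n(r)\ge c_\alpha\sqrt r$ for all $r$, where $c_\alpha>0$ depends only on $\alpha$.
\end{corollary}
\begin{proof}
The first claim is Theorem \ref{th:sqrt}. For the second, apply Theorem \ref{th:barrier} with $\beta=1$, $p=\lceil\sqrt{12r}\rceil$ and $q=\lceil\log r\rceil$, and take $\eps=18^{-2q}/2000$. For large $r$ we have $2p/\eps\le r^7$. If $n\le\lambda\sqrt r$ with a fixed $\lambda<1/5760$, then for large $r$ the right-hand side of (\ref{eq:barrier}) is at least $r^{-1/2}(5760\lambda)^{-\log r}$. This exceeds $r^{7\alpha}+1$ for a small enough $\lambda=\lambda(\alpha)$, contradicting sufficiency. The remaining bounded range of $r$ is covered by $n\ge1$.
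\end{proof}

\section{Conclusion}
An unknown $r$ dimensional structure of concentration matrices can be learned from polynomially many groups exactly when the groups have size at least of order $\sqrt r$. For covariance structure, in contrast, two samples per group suffice. A logarithmic factor above the threshold, SSP reaches the minimax number of groups up to logarithms in polynomial time. Whether polynomial time is possible at $n=C\sqrt r$ itself remains open. Our results are theoretical. The constants, including their dependence on $\kappa$, have not been optimized, and the algorithm has not been tested numerically.

\appendix
Symbols introduced within the proof of a theorem are local to that proof and to its lemmas. We use the following standard facts.

\medskip\noindent(F1) If $x\sim\mathcal N(0,Q)$, then $\mathrm{Var}(x^TBx)=2\norm{Q^{1/2}\sym(B)Q^{1/2}}_F^2$. This is at most $2\norm B_F^2$ when $Q\preceq I$. The sample covariance of $\nu$ copies of $x$ satisfies $\E(S-Q)^2=(Q^2+\Tr(Q)Q)/\nu$.

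\smallskip\noindent(F2) \cite[Theorem II.13]{davidson} For a standard Gaussian $m\times n$ matrix with $m\ge n$, each of the events $\sigma_{\max}>\sqrt m+\sqrt n+t$ and $\sigma_{\min}<\sqrt m-\sqrt n-t$ has probability at most $e^{-t^2/2}$.

\smallskip\noindent(F3) \cite{anderson} Decreasing the covariance of a centered Gaussian vector does not decrease the probability of a symmetric convex set.

\smallskip\noindent(F4) \cite[Theorem 5.17]{meckes} If $f$ is $1$-Lipschitz on $SO(N)$ in the Frobenius norm, then $\Pr(f\ge\E f+t)\le e^{-(N-2)t^2/24}$ under the Haar measure.

\smallskip\noindent(F5) \cite[Section 1.3]{nualart} Let $X$ have density proportional to $e^{-\ip X{TX}/2}$ and let $F$ be a bounded Lipschitz vector field. Then $\ip F{TX}-\dv F$ has mean zero and variance $\E\ip F{TF}+\E\Tr((\nabla F)^2)$.

\smallskip\noindent(F6) \cite[Section 3]{tropp} For a fixed symmetric $H$ and independent random symmetric $Z_k$, we have $\E\Tr\exp(H+\sum_kZ_k)\le\Tr\exp(H+\sum_k\log\E e^{Z_k})$.

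\smallskip\noindent(F7) \cite{haff,rosen} A standard $m\times m$ Wishart matrix $W$ with $\nu>m+3$ degrees of freedom satisfies $\E W^{-1}=I/(\nu-m-1)$ and $\E W^{-2}=\frac{(\nu-1)I}{(\nu-m)(\nu-m-1)(\nu-m-3)}$. Consequently, $\E\norm{(\nu-m-1)W^{-1}-I}_F^2\le\frac{m(m+1)}{\nu-m-3}$.

\medskip
We also record a consequence of (F1). Suppose that $\norm{A(v)}_F\le|v|$ for all $v$, that $\sum_jA_jA_j^T\preceq\tau I$, and that $x\sim\mathcal N(0,Q)$ with $Q\preceq I$. Then the matrix $Z=(\ip{A_ix}{A_jx})_{ij}$ satisfies $\E Z\preceq I$ and
\begin{equation}
\E Z^2\preceq(1+2\tau)I.
\label{eq:z2}
\end{equation}
Indeed, for a unit vector $v$, $\E|Zv|^2\le|\E Zv|^2+2\sum_j\norm{A_j^TA(v)}_F^2\le1+2\tau$.

\begin{proof}[Proof of Theorem \ref{th:barrier}]
Put
\[
b=32\beta+1,\qquad N=\binom b2,\qquad m=\Big\lfloor\sqrt{r/(3b)}\Big\rfloor,\qquad\omega^2=\frac{144(n+q\log r)}m.
\]
The ratio in (\ref{eq:barrier}) is at least one, so $m\ge\sqrt{r/\beta}/20\ge144$. It follows that
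\begin{equation}
\frac1m\le\omega^2\le1,\qquad Kn\omega^{2q}\le1,\qquad3bm^2\le r\le4bm^2,\qquad(b+1)m\le\sqrt{12\beta r}\le p.
\label{eq:sizes}
\end{equation}
Fix mutually orthogonal $m$ dimensional subspaces $\cH_0,\dots,\cH_b$ of $\R^p$. For each of the $N$ pairs $e=\{u,v\}\subset\{1,\dots,b\}$, let $\cE_e$ be the $m^2$ dimensional space of symmetric matrices supported on the blocks $(u,v)$ and $(v,u)$.

\begin{lemma}
\label{le:priors}
For every pair $e=\{u,v\}$ there are distributions $\pi_e^+$ and $\pi_e^-$ on $\{I\preceq T\preceq2I\}$ with the following properties.

(a) Under both, $T-I\in\cS(\cH_0+\cH_u+\cH_v)$. Under $\pi_e^-$, moreover, $\Pi_{\cE_e}T=0$.

(b) The distribution $\pi_e^+$ is invariant under conjugation by orthogonal transformations of $\cH_u$ and of $\cH_v$, and under it $\E\norm{\Pi_{\cE_e}T}_F^2\ge18^{-2q}$.

(c) The laws of one group of $n$ samples under $\pi_e^+$ and $\pi_e^-$ are within total variation distance $13n\omega^{2q}$.
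\end{lemma}
The lemma is proved after the theorem. Let $\mu_0=N^{-1}\sum_e\pi_e^-$, and obtain $\mu_e$ from $\mu_0$ by replacing the single term $\pi_e^-$ with $\pi_e^+$. By (a), the support of $\mu_e$ lies in the span of $I$, the diagonal blocks, the blocks $(0,u)$, and $\cE_e$. This span has dimension at most $1+(2b+2)m^2\le r$, so $D_r=0$.

For a subspace $\cL$ put $o_e(\cL)=\Tr(\Pi_\cL\Pi_{\cE_e})/m^2$. The matrix $\Pi_{\cE_e}T$ is a signed average of the four conjugates of $T$ by sign changes of $\cH_u$ and $\cH_v$. By (b) and convexity, $\E\dist(T,\cL)^2\ge\E\dist(\Pi_{\cE_e}T,\cL)^2$ under $\pi_e^+$. By (b) again, the second moment operator of $\Pi_{\cE_e}T$ is a multiple of $\Pi_{\cE_e}$. Therefore, under $\mu_e$,
\begin{equation}
D(\cL)\ge N^{-1}18^{-2q}\,(1-o_e(\cL)).
\label{eq:loss}
\end{equation}

The spaces $\cE_e$ are orthogonal, so $\sum_eo_e(\hL)\le\beta r/m^2\le4\beta b=N/4$. Hence at least half of the pairs have $o_e(\hL)\le1/2$, and for some fixed $e$ this event has probability at least $1/2$ under $\mu_0$. By (c) and (\ref{eq:sizes}), the laws of all the data under $\mu_0$ and $\mu_e$ are within total variation distance $13/N<1/6$. The event thus has probability greater than $1/3$ under $\mu_e$. Now (\ref{eq:loss}) and $N\le528\beta^2$ give the claim.
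\end{proof}

\begin{proof}[Proof of Lemma \ref{le:priors}]
\emph{Two signed cycles.} Let $A_+$ be the adjacency matrix of the cycle on $\{0,\dots,2q-1\}$, and let $A_-$ be the same matrix with the sign of the edge $\{2q-1,0\}$ reversed. Define
\[
\Theta_\pm=\frac{2I+A_\pm}{20},\qquad\Omega_\pm=(I-\Theta_\pm)^{-1}-I=\frac{10}9\sum_{j\ge0}\frac{A_\pm^j}{18^j}-I.
\]
Then $0\preceq\Theta_\pm\preceq I/5$ and $0\preceq\Omega_\pm\preceq I/4$. We claim that
\begin{equation}
(\Omega_+)_{0q}\ge2\cdot18^{-q},\qquad(\Omega_-)_{0q}=0.
\label{eq:cycle}
\end{equation}
The inequality comes from the two shortest paths. For the equality, lift a walk from $0$ to $q$ to the integers. It ends at some $(2w+1)q$, and its sign is $(-1)^w$. Reflection about $0$ replaces $w$ by $-w-1$, so the walks of each length cancel in pairs.

\emph{Tilted priors.} Fix a sign and omit it from the notation. Assign to the vertices the blocks $k(0)=u$, $k(q)=v$, and $k(i)=0$ otherwise. For vectors $g_i\in\cH_{k(i)}$ put
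\[
U=m^{-1/2}[g_0,\dots,g_{2q-1}],\qquad T=I+U\Omega U^T.
\]
Give $g=(g_i)$ the density proportional to $(\det T)^{-n/2}\exp(-\frac12\sum_i|g_i|^2)$. We define $\pi_e^\pm$ as the law of $T$ conditioned on $\norm U_2\le2$. Then $I\preceq T\preceq2I$, part (a) follows from (\ref{eq:cycle}), and the invariance in (b) is immediate. In the rest of the proof, probabilities refer to the laws before this conditioning.

The tilt cancels the Gaussian normalizing constant. The joint density of $g$ and the group $X\in\R^{p\times n}$ is therefore proportional to
\begin{equation}
\exp\Big(-\frac12\norm X_F^2-\frac12\sum_i|g_i|^2-\frac1{2m}\sum_{i,j}\Omega_{ij}\,g_i^TXX^Tg_j\Big).
\label{eq:joint}
\end{equation}
Let $t=\sqrt{2q\log m}$. Then $\sqrt{2q}\le t$ and $(\sqrt n+2t)/\sqrt m\le\omega/3$. Given $X$, the vector $g$ is centered Gaussian with covariance at most the identity. Applying (F3), and then (F2) to the three blocks of $U$, gives
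\begin{equation}
\Pr(\norm U_2>2)\le3m^{-q}.
\label{eq:trunc}
\end{equation}
Also, given $X$, the projection of $g_i$ onto $\cH_{k(i)}\cap\ker X^T$ is standard Gaussian in dimension at least $m-n\ge0.99m$. Chebyshev's inequality yields $\Pr(|g_i|^2<m/2)\le9/m$. Thus, with probability at least $1/2$, both $\norm U_2\le2$ and $|g_0|^2,|g_q|^2\ge m/2$. Since $\norm{\Pi_{\cE_e}T}_F^2=2\Omega_{0q}^2|g_0|^2|g_q|^2/m^2$, part (b) follows from (\ref{eq:cycle}).

\emph{The likelihoods.} Let $W_k=X^T\Pi_{\cH_k}X/m$ and $E=\diag(W_{k(0)},\dots,W_{k(2q-1)})-I$. Integrate $g$ out of (\ref{eq:joint}) and use $(I+\Omega)^{-1}\Omega=\Theta$. The density of $X$ is
\[
f_\pm(X)\propto e^{-\norm X_F^2/2}\det\big(I+(\Omega_\pm\otimes I_n)(I+E)\big)^{-1/2},
\]
that is,
\[
f_\pm(X)=a_\pm\,e^{-\norm X_F^2/2}\det\big(I+(\Theta_\pm\otimes I_n)E\big)^{-1/2}
\]
with constants $a_\pm>0$. On the event $\norm E_2\le\omega$, expand the logarithm of the determinant in traces of powers. The $j$-th trace is a sum over closed walks of length $j$ on the cycle, where a step may stay in place. For $j<2q$ such a walk cannot go around the cycle. It crosses the signed edge an even number of times, so the two traces agree. On this event, therefore,
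\[
\Big|\log\frac{f_+}{a_+}-\log\frac{f_-}{a_-}\Big|\le\sum_{j\ge2q}\frac{2qn}j\Big(\frac\omega5\Big)^j\le n\omega^{2q}.
\]

It remains to show that the event is likely. Given $T$, the matrix $I-T^{-1}$ is positive semidefinite of rank at most $2q$. The covariance of each block thus has eigenvalues in $[0,1]$, at least $m-2q$ of which equal one. Hence $Z_0^TZ_0\preceq mW_k\preceq Z^TZ$, where $Z$ is a standard Gaussian $m\times n$ matrix and $Z_0$ consists of $m-2q$ of its rows. By (F2), with probability at least $1-6m^{-q}$, the eigenvalues of $W_0$, $W_u$ and $W_v$ lie between $(1-\omega/3)^2$ and $(1+\omega/3)^2$. This implies $\norm E_2\le\omega$.

Comparing with the density that has the smaller constant $a_\pm$, we obtain $\int\min(f_+,f_-)\ge e^{-n\omega^{2q}}(1-6m^{-q})$. By (\ref{eq:trunc}), the conditioning changes each law by at most $3m^{-q}$. The total variation distance is at most $n\omega^{2q}+12m^{-q}\le13n\omega^{2q}$, which is (c).
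\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
All constants in this proof are absolute. Let $m=\lfloor p/2\rfloor$, and let $\cE$ be the $m^2$ dimensional space of symmetric matrices supported on the off-diagonal blocks between two disjoint sets of $m$ coordinates. Draw a uniformly random subspace $\cL_0\subset\cE$ of dimension $r-1$. Let $\mu$ be the law of $T=\frac32(I+B)$, where $B$ is uniform on the sphere of radius $s=\sqrt{2\eps}\le1/3$ in $\cL_0$. Then $I\preceq T\preceq2I$ and $D_r=0$. By the symmetry $B\mapsto-B$,
\[
D(\cL)\ge\E\dist(B,\cL)^2=2\eps\Big(1-\frac{\norm{\Pi_\cL\Pi_{\cL_0}}_F^2}{r-1}\Big).
\]
Success thus requires $\norm{\Pi_{\hL}\Pi_{\cL_0}}_F^2\ge(r-1)/2$. For a fixed $\cL$ of dimension at most $r$, we have $\E\norm{\Pi_\cL\Pi_{\cL_0}}_F^2\le r(r-1)/m^2\le(r-1)/8$. The norm is a $1$-Lipschitz function of the rotation generating $\cL_0$. By (F4), a fixed $\cL$ succeeds with probability at most $e^{-crp^2}$. Fano's inequality now shows that the mutual information between $\cL_0$ and the data is at least $crp^2$.

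This information is at most $K\mathcal I$. Here $\mathcal I$ is the Kullback-Leibler divergence of the law of one group from its law under $T=\frac32I$, averaged over $\cL_0$. It suffices to prove
\begin{equation}
\mathcal I\le C\min\{n\eps,\;n^2\eps^2/r\}.
\label{eq:kl}
\end{equation}
The first bound follows from convexity and the formula for the divergence between Gaussians. For the second, use $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality. With $B,B'$ independent given $\cL_0$,
\[
\mathcal I\le\log\E\left(\frac{\det(I+B)\det(I+B')}{\det(I+B+B')}\right)^{n/2}.
\]
Matrices in $\cE$ have symmetric spectra, so $\log\det(I+B)=\frac12\Tr\log(I-B^2)$. Since $x\le-\log(1-x)\le x+x^2$ on $[0,4/9]$, the logarithm of the ratio is at most
\[
\ip B{B'}+\tfrac12\Tr(B+B')^4\le\ip B{B'}+4\Tr B^4+4\Tr B'^4.
\]
By H\"older's inequality, $\mathcal I\le\frac12\log\E e^{n\ip B{B'}}+\frac12\log\E e^{8n\Tr B^4}$. A coordinate of a uniform unit vector in $\R^{r-1}$ is sub-Gaussian with variance proxy $1/(r-1)$, so the first term is at most $n^2s^4/(4(r-1))$.

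Marginally, $B$ is uniform on a sphere of $\cE$. Hence $\Tr B^4\le s^2\norm B_2^2=s^4\norm Z_2^2/(2\norm Z_F^2)$ for a standard Gaussian $m\times m$ matrix $Z$. The norm $\norm Z_F$ is independent of the direction of $Z$, and $\E\norm Z_F^2=m^2$. With $\lambda=4ns^4/m^2\le1/8$, Jensen's inequality and (F2) give
\[
\E e^{8n\Tr B^4}\le\E e^{\lambda\norm Z_2^2}\le e^{C\lambda m}.
\]
Finally, $\lambda m\le Cn^2s^4/r$ because $r\le np$. This proves (\ref{eq:kl}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:stein}]
Define $\cX:\R^d\to\R^{p\times\nu}$ by $\cX v=A(v)X/\sqrt\nu$, and define $\cY$ in the same way from a direction $Y$. Then $G=\cX^*\cX$, and $\sigma$ is the least singular value of $\cX$. Since $\norm\cY_2\le\norm Y_F/\sqrt\nu$, the cutoff is Lipschitz, with $\norm{\nabla\chi}_F\le1/(\sigma_0\sqrt\nu)$.

Fix a unit vector $u$, and put $v=G^{-1}u$ and $F=\sum_ju_jF_j=\chi\cX v/\sqrt\nu$. On $\{\sigma\ge\sigma_0\}$ we have $|v|\le\sigma_0^{-2}$ and $\norm{\cX v}_F\le\norm{\cX G^{-1}}_2\le\sigma_0^{-1}$, and
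\[
\partial_Y(\cX G^{-1}u)=(I-\cX G^{-1}\cX^*)\cY v-\cX G^{-1}\cY^*\cX v.
\]
The two terms are orthogonal, and the operator in parentheses is a projector. As $Y$ runs through an orthonormal basis of $\R^{p\times\nu}$,
\[
\sum_Y\norm{\cY v}_F^2=|v|^2,\qquad\sum_Y|\cY^*Z|^2=\frac1\nu\sum_j\norm{A_j^TZ}_F^2\le\frac\tau\nu\norm Z_F^2\quad\text{for every }Z.
\]
Consequently, $F$ is bounded and Lipschitz, and almost everywhere
\[
\norm F_F^2\le\frac1{\sigma_0^2\nu},\qquad\norm{\nabla F}_F^2\le\frac2{\sigma_0^4\nu}\Big(1+\frac\tau\nu+\frac1\nu\Big).
\]
By (F5), the variables $z_j=\ip{F_j}{TX}-\dv F_j$ have the stated mean and covariance.

Write $PT=A(a)+\Delta$. Since $A_j=PA_j$, the vector with entries $\ip{F_j}{TX}$ equals $\chi G^{-1}(Ga+e)$, where $e_j=\ip{A_jX}{\Delta X}/\nu$. This gives (\ref{eq:dec}) with $E=\chi A(G^{-1}e)$. We have $\E e_j=\ip{A_j}\Delta_Q=0$. Thus (F1) yields $\E|e|^2\le\frac2\nu\sum_j\norm{A_j^T\Delta}_F^2\le\frac{2\tau}\nu\norm\Delta_F^2$, and the bound on $E$ follows.
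\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ssp}]
In one pass of the outer loop, subspaces of total dimension at most $(J+1)r\le h^2$ are added to $\cM$, so Lemma \ref{le:balance} applies. For the current balanced pair and a matrix $T$, let $\Delta$ be as in Lemma \ref{le:stein}, and define
\[
\rho=\norm\Delta_Q=\min_{B\in\cM}\norm{P(T-B)Q^{1/2}}_F,\qquad\Gamma=\sym(\Delta Q),\qquad\Psi=\E_\mu\rho^2.
\]
The potential $\Psi$ does not increase when $\cV$ or $\cM$ grows. A symmetric matrix $Z$ satisfies $\dist(Z,\cS(\cV))\le\sqrt2\norm{PZ}_F$. Since $\cS(\cV)\subset\cM$, it follows that
\begin{equation}
\norm\Gamma_F\le\rho\le\dist(T,\cM)\le\sqrt2\norm\Delta_F\le\sqrt{2\kappa}\,\rho.
\label{eq:equiv}
\end{equation}
For symmetric $Z$ we also have $\ip Z\Gamma=\ip{PZ}\Delta_Q$. Therefore
\begin{equation}
\Gamma\perp\cM,\qquad\ip\Gamma T=\rho^2.
\label{eq:grad}
\end{equation}
Put $\gamma=10^{-4}/\kappa$ and $a=p(1+p/n)$. Let $\E_T$ denote expectation given $T$, and write $\bar y=\E_Ty$. We need two lemmas, which are proved after the theorem.

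\begin{lemma}
\label{le:moments}
There are $C_0$ and $C$, depending on $\kappa$ but not on $J$, such that for $\nu\ge C_0h\log(2h)$ the following hold for every $T$.

(a) $\bar\chi\ge1/2$.

(b) $\norm{\bar\xi-\bar\chi\Gamma}_F\le\sqrt\gamma\,\rho$, and $\E_T\norm{\Pi_\cW\xi}_F^2\le C\big(\rho^2+\frac rn(1+\rho^2)\big)$ whenever $\dim\cW\le r$.

(c) $\norm{\bar\zeta-\bar\chi T}_F\le C\rho$, and $\E_T\norm{\zeta-\chi T}_F^2\le C(\rho^2+h^2/n)$.

(d) $\E_T\norm\xi_F^2\le Ca$ and $\E_T\norm\zeta_F^2\le Ca$.
\end{lemma}

\begin{lemma}
\label{le:clip}
Let $y$ take values in a subspace $\cH\subset\cS(p)$, with $\E_T\norm y_F^2\le b$ for all $T$. Put $M[y]=\E_\mu\,\bar y\circ\bar y$. With probability at least $1-\delta'$,
\[
\pm(\hM[y]-M[y])\preceq\theta b\,\E\,y\circ y+\frac{\log(2l/\delta')}{\theta N}\,\Pi_\cH.
\]
\end{lemma}

\emph{Concentration.} In pass $i$, apply Lemma \ref{le:clip} to each of the $J+1$ operators, conditionally on the groups used earlier, with $\delta'=\delta/(2^{i+1}(J+1))$. Take $\cH=\cS(p)$ for $\xi$ and $\cH=\cM$ for $\zeta$. With probability at least $1-\delta$ all these bounds hold in all passes, and we work on this event. The parameters of the algorithm satisfy
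\[
\theta a=\frac{c_1}{1+r/(n\eta)},\qquad\theta a\Big(1+\frac rn\Big)\le c_1,\qquad\frac{\theta ar}n\le c_1\eta,\qquad\frac{r\log(2l/\delta')}{\theta N}\le\frac\eta{c_1C_1}.
\]
Also $\dim\cM\le2h^2\le8(J+1)r$. Given $J$, choose $c_1$ small and then $C_1$ large. Lemma \ref{le:moments} then gives, simultaneously for all subspaces $\cW$ of dimension $r$,
\begin{align}
\big|\Tr\Pi_\cW(\hM[\xi]-M[\xi])\big|&\le\gamma(\Psi+\eta),\label{eq:cxi}\\
\big|\Tr\Pi_\cW^\perp(\hM[\zeta]-M[\zeta])\big|&\le\gamma(D(\cW)+\Psi+\eta).\label{eq:czeta}
\end{align}

\emph{Growing.} Let $\cL_*$ be an $r$ dimensional subspace with $D(\cL_*)=D_r$. Let $\cW$ be an $r$ dimensional subspace containing $\Pi_\cM^\perp\cL_*$, so that $\dist(\Pi_\cM^\perp T,\cW)\le\dist(T,\cL_*)$. By (\ref{eq:grad}) and (\ref{eq:equiv}),
\[
\rho^2=\ip\Gamma{\Pi_\cM^\perp T}\le\sqrt{2\kappa}\,\rho\,\norm{\Pi_\cW\Gamma}_F+\rho\dist(T,\cL_*).
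\]
Write $\norm Z_\mu^2=\E_\mu\norm Z_F^2$. Dividing by $\rho$ and taking mean squares, we get $\sqrt\Psi\le\sqrt{2\kappa}\norm{\Pi_\cW\Gamma}_\mu+\sqrt{D_r}$.

Suppose that $\Psi\ge\max\{4D_r,\eta\}$. Then $\norm{\Pi_\cW\Gamma}_\mu\ge\sqrt{\Psi/(8\kappa)}$. The subspace $\cU$ maximizes $\Tr\Pi_\cU\hM[\xi]$ among those of dimension $r$, so (\ref{eq:cxi}) gives $\norm{\Pi_\cU\bar\xi}_\mu^2\ge\norm{\Pi_\cW\bar\xi}_\mu^2-4\gamma\Psi$. Parts (a) and (b) of Lemma \ref{le:moments} turn this into
\[
\norm{\Pi_\cU\Gamma}_\mu\ge\frac12\norm{\Pi_\cW\Gamma}_\mu-4\sqrt{\gamma\Psi}\ge\sqrt{\frac\Psi{64\kappa}}.
\]
After $\cU$ is added to $\cM$, the new value of $\rho^2$ is at most
\[
\norm{\Delta-P(\Pi_\cU\Gamma)}_Q^2\le\rho^2-\norm{\Pi_\cU\Gamma}_F^2.
\]
Each growing step therefore multiplies $\Psi$ by at most $1-1/(64\kappa)$, until $\Psi$ falls below $\max\{4D_r,\eta\}$. Let $\hL_{\rm old}$ be the subspace at the start of the pass. Initially $\Psi\le D(\hL_{\rm old})$ by (\ref{eq:equiv}), so after $J$ steps
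\begin{equation}
\Psi\le e^{-J/(64\kappa)}D(\hL_{\rm old})+4D_r+\eta.
\label{eq:grown}
\end{equation}

\emph{Pruning.} By parts (a) and (c) of Lemma \ref{le:moments}, every subspace $\cW$ satisfies
\[
\tfrac18D(\cW)-C\Psi\le\Tr\Pi_\cW^\perp M[\zeta]\le2D(\cW)+C\Psi.
\]
The new $\hL$ minimizes $\Tr\Pi_\cW^\perp\hM[\zeta]$ among subspaces of dimension $r$. Comparing it with $\cL_*$ and using (\ref{eq:czeta}) twice gives
\[
D(\hL)\le C_2(D_r+\Psi+\eta),
\]
where $C_2$ does not depend on $J$. We now fix $J$ so that $C_2e^{-J/(64\kappa)}\le1/4$. This fixes $c_1$ and $C_1$, and the condition of Lemma \ref{le:moments} follows from $n\ge C\sqrt r\log(2r)$. Together with (\ref{eq:grown}),
\[
D(\hL)\le\tfrac14D(\hL_{\rm old})+5C_2(D_r+\eta).
\]

\emph{Summation.} Since $D(\{0\})\le\kappa^2p$, the output satisfies
\[
D(\hL)\le4^{-i_0}\kappa^2p+5C_2\sum_{i\ge0}4^{-i}(D_r+2^i\eps)\le C(D_r+\eps).
\]
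Pass $i$ uses at most $CK_0(\eta)(i+\log(2p/\delta))$ groups. If $2^i\eps\le1$, then $K_0(\eta)\le2^{-i}K_0(\eps)$. There are at most $2+\log_2p$ other passes, and in each of them $K_0(\eta)\le\eps K_0(\eps)$ and $\eps i\le C\log(2p)$. Summing over $i$ gives the stated number of groups.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:moments}]
All expectations are conditional on $T$. Here $\tau=4h$, $d\le h^2$ and $m<h$, and we may assume that $\nu\ge\tau$ and $\nu\ge2m+8$.

(a) The matrix $G$ is the average of $\nu$ independent copies of the matrix $Z\succeq0$ in (\ref{eq:z2}), and $\E Z\succeq I/\kappa$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E e^{-tZ}\preceq\exp(-t/\kappa+3\tau t^2/2)I$. Take $t=1/(6\kappa\tau)$. By (F6) and Markov's inequality,
\[
\Pr\Big(\lambda_{\min}(G)\le\frac1{2\kappa}\Big)\le d\exp\Big(-\frac\nu{24\kappa^2\tau}\Big)\le\frac12.
\]
Outside this event $\sigma\ge2\sigma_0$ and $\chi=1$.

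(b) Put $\Xi=\hA-\chi PT=B-A(z)$, where $B=E-\chi\Delta$. By Lemma \ref{le:stein} and (\ref{eq:equiv}),
\begin{equation}
\E\norm B_F^2\le C\rho^2,\qquad\norm{\E\Xi}_F\le C\rho,\qquad\E\norm\Xi_F^2\le C(\rho^2+d/\nu).
\label{eq:Xi}
\end{equation}
Since $P=PTQ$,
\begin{equation}
\xi=-\sym(BQ)+\sym(A(z)Q)-\sym(\hA(S-Q)).
\label{eq:xidec}
\end{equation}
The last two terms are centered. Hence $\bar\xi-\bar\chi\Gamma=-\sym((\E E)Q)$, whose norm is at most $C\sqrt{h/\nu}\,\rho\le\sqrt\gamma\rho$ for large $C_0$.

Let $U$ be symmetric with $\norm U_F=1$. Then $\E\ip U{A(z)Q}^2\le C/\nu$, and $\E\norm{UA(z)}_F^2\le\frac C\nu\sum_j\norm{UA_j}_F^2\le C\tau/\nu\le C$. Also $\norm{UPT}_F\le\kappa$. By the independence of $S$ and $\hA$ and by (F1),
\[
\E\ip U{\hA(S-Q)}^2\le\frac2\nu\E\norm{U\hA}_F^2\le\frac{C(1+\rho^2)}\nu.
\]
Sum these bounds over an orthonormal basis of $\cW$, and bound the first term of (\ref{eq:xidec}) by (\ref{eq:Xi}).

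(c) Let $R=Q_{21}Q_{11}^{-1}$, so $\norm R_2\le\kappa$. The identity $TQ=I$ gives $T_{11}=Q_{11}^{-1}-T_{21}^TR$. The blocks $21$ and $22$ of $\zeta-\chi T$ are those of $\Xi$, and its block $11$ is
\[
\chi(\widehat H-Q_{11}^{-1})-\sym\big(\hA_{21}^T(\widehat R-R)\big)-\sym(\Xi_{21}^TR).
\]
By (F7), the first term is centered with mean square at most $Cm^2/\nu$. The columns of $Y_2-RY_1$ are centered Gaussian, independent of $Y_1$, and have covariance at most $I$. The second term is therefore centered too, with mean square at most
\[
\E\norm{\hA_{21}}_F^2\;\E\Tr\big((Y_1Y_1^T)^{-1}\big)\le\frac{Cm}\nu\big(m+\E\norm\Xi_F^2\big).
\]
With (\ref{eq:Xi}) we obtain $\norm{\bar\zeta-\bar\chi T}_F\le C\rho$ and
\begin{equation}
\E\norm{\zeta-\chi T}_F^2\le C\big(\rho^2+(d+m^2)/\nu\big).
\label{eq:zeta}
\end{equation}

(d) We have $\rho^2\le\norm T_F^2\le\kappa^2p$ and $m^2\le\nu p$. Taking the trace in (\ref{eq:lev}) gives $d\le\tau p\le\nu p$. By (\ref{eq:Xi}) and (\ref{eq:zeta}), the mean squares of $\Xi$, $\hA$ and $\zeta$ are all at most $Cp$. Finally, (F1) gives $\E\norm{\hA(S-Q)}_F^2\le\frac{p+1}\nu\E\norm\hA_F^2\le Cp^2/\nu$, and (\ref{eq:xidec}) completes the proof.
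\end{proof}

\begin{proof}[Proof of Lemma \ref{le:clip}]
This is the argument of \cite{minsker}, with the variance kept as an operator. We work on $\cH$, since all the operators vanish on its complement. Let $Z=(y\circ y'+y'\circ y)/2$. Conditional independence gives $\E Z=M[y]$. Together with the inequality $\sym(B)^2\preceq(BB^T+B^TB)/2$, it also gives $\E Z^2\preceq b\,\E\,y\circ y$.

The function $\psi$ is odd, and $e^{\psi(t)}\le1+t+t^2$ for all real $t$. By the operator monotonicity of the logarithm, $\log\E e^{\pm\psi(\theta Z)}\preceq\pm\theta M[y]+\theta^2\E Z^2$. Now (F6) yields
\[
\E\Tr\exp\Big(\pm\theta N(\hM[y]-M[y])-\theta^2N\,\E Z^2\Big)\le\dim\cH\le l.
\]
Apply Markov's inequality for each of the two signs.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cond}]
We construct a left inverse of the map $A\mapsto AX$, one column of $X$ at a time. Let $X_i$ consist of the first $i$ columns. After $i$ steps we have a subspace $\cB\subset\cL$ of dimension $b$ and a linear map $\cR:\R^{p\times i}\to\cL\cap\cB^\perp$, both determined by $X_i$, such that
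\[
\cR(AX_i)=A-\Pi_\cB A\quad\text{for all }A\in\cL.
\]
Put $t=r+\norm\cR_F^2$. Initially $\cB=\cL$ and $\cR=0$. Suppose that $b\ge1$, and let $x$ be the next column. Within this step, probabilities are conditional on $X_i$.

The linear map $\mathcal K(Y,y)=y-\cR(Y)x$ satisfies $\mathcal K(AX_{i+1})=(\Pi_\cB A)x$ for $A\in\cL$. Moreover, $\mathcal K\mathcal K^*=I+\Omega$ with $\Omega\succeq0$ and $\E\Tr\Omega\le\norm\cR_F^2$.

Let $\cV$ be spanned by the eigenvectors of $\Lambda(\cB)$ with eigenvalues above $2\sqrt b$, and let $P=\Pi_\cV^\perp$. Consider the map $B\mapsto PBx$ on $\cB$. Denote its nonzero singular values by $s_j$ and its singular vectors by $B_j\in\cB$ and $u_j\in\cV^\perp$. Then
\[
\ip{B_j}A=s_j^{-1}u_j^T\mathcal K(AX_{i+1})\quad\text{for all }A\in\cL.
\]
For any index set $\mathcal I$ we can thus remove the directions $B_j$, $j\in\mathcal I$, from $\cB$, and add $\sum_{j\in\mathcal I}s_j^{-1}(u_j^T\mathcal K(\cdot))B_j$ to $\cR$. This increases $t$ by $\sum_{j\in\mathcal I}w_j/s_j^2$, where $w_j=1+u_j^T\Omega u_j$. Note that $\E\sum_jw_j\le b+\E\Tr\Omega\le t$.

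Since $\Tr\Lambda(\cB)=b$, we have $\dim\cV\le\sqrt b/2$ and $\dim\cS(\cV)\le b/4$. Every symmetric $B$ satisfies $\norm{PB}_F^2\ge\frac12(\norm B_F^2-\norm{\Pi_{\cS(\cV)}B}_F^2)$. Summing over an orthonormal basis of $\cB$ gives $\E\sum_js_j^2\ge3b/(8\kappa)$. The sum $\sum_js_j^2$ is a nonnegative quadratic form in $x$, so its second moment is at most three times its squared mean. By the Paley-Zygmund inequality, it is at least $b/(8\kappa)$ with probability at least $4/27$. Also, (\ref{eq:z2}) with $\tau=2\sqrt b$ gives $\E\sum_js_j^4\le5b^{3/2}$. By two applications of Markov's inequality, with probability at least $2/27$,
\begin{equation}
\sum_js_j^2\ge\frac b{8\kappa},\qquad\sum_js_j^4\le135\,b^{3/2},\qquad\sum_jw_j\le27t.
\label{eq:success}
\end{equation}

If (\ref{eq:success}) fails, take $\mathcal I$ empty. Otherwise call the step successful, and take $\mathcal I=\{j:w_j/s_j^2\le432\kappa t/b\}$. The other indices contribute at most $b/(16\kappa)$ to $\sum_js_j^2$. Hence $\sum_{j\in\mathcal I}s_j^2\ge b/(16\kappa)$, and the Cauchy-Schwarz inequality gives $|\mathcal I|\ge c\sqrt b$.

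A successful step therefore decreases $\sqrt b$ by at least $c/2$, and multiplies $t$ by at most $1+432\kappa|\mathcal I|/b$. The expected number of steps until $b=0$ is at most $C\sqrt r$. By Markov's inequality, $2C\sqrt r$ columns suffice with probability at least $1/2$. Along the way the ratios $|\mathcal I|/b$ sum to at most $\sum_{j\le r}1/j\le1+\log r$, so in the end $t\le r(er)^{432\kappa}$. At that point $A=\cR(AX_i)$, and $\norm A_F^2\le t\norm{AX}_F^2$ for all $A\in\cL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sqrt}]
Let $\nu=\lceil C\sqrt r\rceil$ with the constant of Lemma \ref{le:cond}, and use $4\nu$ samples from each group. For an $r$ dimensional candidate $\cL$, form (\ref{eq:stein}) with $P=I$ and an orthonormal basis of $\cL$. Then (\ref{eq:lev}) holds with $\tau=r$. By Lemma \ref{le:cond} we can choose $\sigma_0=(2r)^{-C}$ so that $\bar\chi=\E_T\chi\ge1/2$ for all $T$ and $\cL$, where $\E_T$ is the expectation given $T$.

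Define $\xi$ by (\ref{eq:stats}), and let $\xi'$ be its replica. Then $\E_T\xi=\sym(BQ)$ for the symmetric matrix $B=\bar\chi T-\E_T\hA$. Since $\ip{\sym(BQ)}B\ge\norm B_F^2/\kappa$, we have $\norm B_F/\kappa\le\norm{\E_T\xi}_F\le\norm B_F$. Because $\E_T\hA\in\cL$, we have $\norm B_F\ge\frac12\dist(T,\cL)$. Lemma \ref{le:stein} and the bound $\norm\Delta_F\le\sqrt\kappa\dist(T,\cL)$ give $\norm B_F\le(2r)^C\dist(T,\cL)$. The contrast $\Phi(\cL)=\E\ip\xi{\xi'}=\E_\mu\norm{\E_T\xi}_F^2$ therefore satisfies
\begin{equation}
\frac{D(\cL)}{4\kappa^2}\le\Phi(\cL)\le(2r)^CD(\cL).
\label{eq:contrast}
\end{equation}
Lemma \ref{le:stein}, (F1) and conditional independence also give $\E\ip\xi{\xi'}^2\le(2p)^C$.

For $\eta\in(0,1]$, take an $\eta$-net of the rank $r$ projectors on $\cS(p)$ in the Frobenius norm, of size at most $(3\sqrt r/\eta)^{l^2}$. One of its subspaces has $D\le D_r+\kappa^2p\eta$. Split the groups into $\lceil Cl^2\log(3\sqrt r/\eta)\rceil$ batches of size at least $(2p)^C/\eta^2$, and estimate $\Phi(\cL)$ by the median of the batch averages of $\ip\xi{\xi'}$. By the inequalities of Chebyshev and Hoeffding and a union bound, with probability at least $2/3$ the error is at most $\eta$ on the whole net. Let $\hL$ minimize the estimate over the net. Then (\ref{eq:contrast}) gives
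\[
D(\hL)\le4\kappa^2\big[(2r)^C(D_r+\kappa^2p\eta)+2\eta\big].
\]
The choice $\eta=\eps(2p)^{-C'}$ with a large enough $C'=C'(\kappa)$ proves the theorem.
\end{proof}

\end{document}
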